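# The Synchronization Cost of Value-Bounded Consistency in Parameter Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server can limit inconsistency by bounding how old a read is, or by bounding how wrong it is. Dai et al. (2014) proposed the second guarantee, Value-bounded Asynchronous Parallel (VAP), as an ideal. They then set it aside, arguing that it is as costly to enforce as strong consistency. We determine its cost for convex Lipschitz losses. Suppose $P$ workers execute $T$ steps of SGD in a prescribed order, and the value bound is $r$ times the size of one update. Put $\kappa=T/(2r-1)$, with $\kappa=\infty$ for $r\le 1/2$. In high dimension $d$, the optimal number of communication rounds is
$$\Theta\big(\min\{P,\ \kappa,\ \sqrt{\kappa\log d}\,\}\big).$$
There is thus a sharp threshold at half an update. At or below it, execution is inherently serial. For every fixed $r$ above it, a speculative protocol needs $\tilde O(\sqrt T)$ rounds and $\tilde O(T)$ proximal evaluations, a near-linear speedup on up to $\sqrt T$ workers. The lower bound allows arbitrary local computation and arbitrary messages of polynomial length.

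## 1 Introduction

Large Machine Learning (ML) problems are commonly solved by spreading the data over many workers that share one model through a Parameter Server (PS). Making every update visible before the next one is computed leaves little room for parallelism. A PS therefore offers a weaker guarantee, called a consistency model.

Two kinds of guarantee have been proposed. Stale Synchronous Parallel (SSP) bounds the number of clocks by which a read may lag [3]. VAP bounds the numerical difference between a read and the true state [1, 2]. This difference is what convergence proofs use, and Dai et al. [1] accordingly treat VAP as the target for other models. They also point to a circularity: a worker cannot know that its read is accurate without knowing the updates of the others. They conclude that VAP needs as much synchronization as strong consistency, and they build an eager form of SSP instead.

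That argument is informal, and it leaves two questions: (1) is a value bound really as expensive as strong consistency, and (2) if not, can it be enforced more cheaply than by bounding clocks? The questions are most pressing for the convex Lipschitz losses of [1]. Gradients of such losses can jump, so a small error in a read can change an update completely.

We answer both, up to constant factors in the number of rounds and in the max-norm used by [1]. The conclusion of Dai et al. is correct when the bound is at most half the size of one update. Above that threshold we give a protocol, Speculative VAP (SVAP), that needs only about the square root of the number of rounds used by clocks. SVAP predicts all reads together and refines the predictions before committing any update. It reuses stale gradients according to a designed staleness distribution, so that away from the threshold each loss is evaluated only polylogarithmically often on average. A reduction from pointer chasing shows that the threshold, the square root and the factor $\sqrt{\log d}$ are all optimal.

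## 2 Value-Bounded Consistency for Parameter Servers

Let $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ be convex, with $T\ge2$. The step sizes $\eta_t$ and the initial state $x_1$ are public. Every subgradient of $\eta_tf_t$ has max-norm at most $U_t$, and we assume $U_{\max}/U_{\min}\le T$. We assume nothing about smoothness or about how the data were generated. An unmarked norm is Euclidean.

### 2.1 The VAP model and its cost

An *execution* assigns to each step a view $\breve x_t$ and a scaled subgradient $g_t\in\eta_t\partial f_t(\breve x_t)$. Its true state is $\hat x_t=x_1-\sum_{s<t}g_s$.

**VAP condition:** An execution has value bound $r$ if
$$\|\breve x_t-\hat x_t\|_\infty\le rU_t\qquad\text{for all }t.\tag{1}$$

Strong consistency is $r=0$. The analysis in [1] uses $L$-Lipschitz losses, steps $\eta/\sqrt t$ and value bounds $v_0/\sqrt t$. This is (1) with $U_t=\eta L/\sqrt t$ and the constant $r=v_0/(\eta L)$. Inequality (1) is the only property of the views used in their regret bound, and we take it as the definition. In particular, a view may be a prediction, and $t$ is a prescribed logical order rather than a wall-clock order.

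**Cost model:** The steps are assigned in advance to $P\le T$ workers, at most $2T/P$ to each. A worker knows only its own losses. In one *round*, every worker sends a message to the server and receives a reply. At the end, the owner of step $t$ outputs $(\breve x_t,g_t)$. Throughout,
$$\kappa=\frac{T}{2r-1}\quad(r>1/2),\qquad\kappa=\infty\quad(r\le1/2).$$

There are two baselines. The *serial* protocol gives each worker a contiguous range of steps and passes the state along, using $P$ rounds. The *clock-based* protocol lets each batch of $\lfloor r/2\rfloor+1$ consecutive steps read the state at the start of the batch. For constant $U_t$ it satisfies (1) in at most $1+2T/r\le1+4\kappa$ rounds.

### 2.2 Speculative VAP (SVAP)

SVAP has three ingredients. First, it spends the value bound on placing each view part of the way along that step's own update. Once the view is past the midpoint of the update, the step no longer amplifies errors. Second, it solves for all views together, by an accelerated fixed-point iteration. Third, it gives each step a random refresh period. A few heavily weighted steps are recomputed in every round, while most are recomputed rarely.

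## 3 Theoretical Analysis

We now define SVAP formally and state the results. Proofs are in the appendix. The notation $\tilde O$ hides powers of $\log(dT/\delta)$, where $\delta\in(0,1/2)$ is a failure probability.

### 3.1 SGD for Lipschitz Convex Losses

For $\lambda>0$ define the Moreau envelope
$$\varphi_t(z)=\min_x\Big\{\eta_tf_t(x)+\frac{\|x-z\|^2}{2\lambda}\Big\},$$
and let $\operatorname{prox}_t(z)$ be the minimizer. It is classical [16] that $\varphi_t$ is convex and $(1/\lambda)$-smooth, meaning that its gradient is $(1/\lambda)$-Lipschitz, and that
$$\nabla\varphi_t(z)=\frac{z-\operatorname{prox}_t(z)}{\lambda}\in\eta_t\,\partial f_t(\operatorname{prox}_t(z)).\tag{2}$$
A *prox call* evaluates $\operatorname{prox}_t$ at one point and needs no communication. For the SVM loss $f_t(x)=\max\{0,1-\langle a,x\rangle\}$ it returns $z+sa$, where $s$ is $(1-\langle a,z\rangle)/\|a\|^2$ clipped to $[0,\lambda\eta_t]$. It then costs about as much as a gradient.

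**SVAP iteration (formal):** The iteration applies to any convex $h$-smooth functions $\varphi_t$ with $0<h<2$. Fix an integer $J\ge3$ and put
$$N=2^J,\quad A=JN,\quad\omega=\min\{1,2-h\},\quad\varepsilon=\frac{\omega}{80A},\quad\rho=1+\varepsilon,$$
$$\nu'_n=36N\sum_{j=1}^J4^{-j}(1-2^{-j})^{n-1},\qquad\nu_n=\nu'_n+A\,\mathbf 1[n=1]\qquad(n\ge1).$$
Before the first round, each step $t$ makes three draws. All draws are independent.

- A level $j_t$, equal to $j$ with probability $2^j/N$ for $0\le j<J$, and to $J$ with probability $1/N$.
- A phase $\sigma_t$, uniform on $\{0,\dots,N-1\}$.
- A damping bit $\zeta_t$, equal to 1 with probability $8h/A$.

Superscripts index rounds. Set $y_t^k=w_t^k=z_t^k=x_1$ for $k\le0$, and $z_1^k=x_1$ for all $k$. For step $t$ write $[k]_j=k-((k+\sigma_t)\bmod 2^j)$. Round $k\ge1$ is defined by
$$y_t^k+\sum_{n\ge1}\nu_n(y_t^k-y_t^{k-n})=w_t^{k-1}+\rho^{-1}(w_t^{k-1}-w_t^{k-2}),\tag{3}$$
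$$G_t^k=\nabla\varphi_t(y_t^{[k]_J})+\mathbf 1[j_t<J]\,\frac N{2^{j_t}}\Big(\nabla\varphi_t(y_t^{[k]_{j_t}})-\nabla\varphi_t(y_t^{[k]_{j_t+1}})\Big),\tag{4}$$
$$w_t^k=z_t^k-\frac{\zeta_t}2(z_t^k-z_t^{k-1}),\qquad z_{t+1}^k=w_t^k-G_t^k.\tag{5}$$

The query point $y_t^k$ depends only on earlier rounds. Step $t$ needs a new gradient only when $2^{j_t}$ divides $k+\sigma_t$. The recursion (5) is affine with scalar slopes, so one communication round evaluates it for all $t$ (Section 4).

**Lemma 1** (SVAP iteration, rounds and work). *Let $x_{t+1}=x_t-\nabla\varphi_t(x_t)$, and suppose $\|x_t-x_1\|\le D$ for all $t$. For $0<\xi\le D$ put $\ell_0=\ln(3600T^2D^2/(\xi^2\delta))$. There are $J$ and*
$$K=O\big(\sqrt{hT\ell_0/\omega}+\ell_0/\omega\big)$$
*such that $\max_t\|z_t^K-x_t\|\le\xi$ with probability at least $1-\delta$. The expected number of gradient evaluations per step is $O(\omega^{-1}\ell_0\log^2T)$.*

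The work bound remains polylogarithmic when $h$ is a constant such as 1. This is the regime needed for VAP with constant $r$. Evaluating every gradient in every round would cost about $T^{3/2}$ calls there.

To enforce (1), SVAP takes $\lambda=(2r+1)/4$, runs the iteration on the envelopes with $h=1/\lambda$, and commits
$$\breve x_t=\operatorname{prox}_t(z_t^K),\qquad g_t=\nabla\varphi_t(z_t^K).$$

**Theorem 2** (SGD under VAP, upper bound). *Let $1\le\kappa\le T^2$ and $\ell=\log(dT/\delta)$. Give each worker a contiguous range of at most $\lceil T/P\rceil$ steps. With probability at least $1-\delta$, SVAP produces an execution satisfying (1) in*
$$O\big(\sqrt{\kappa\ell}+(1+\kappa/T)\,\ell\big)$$
*rounds. Each worker exchanges $O(d)$ numbers per round, and the expected total number of prox calls is $O((T+\kappa)\,\ell\log^2T)$. With probability at least $1-\delta$, the number of calls made by the busiest worker, summed over rounds, is*
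$$\tilde O\big((T+\kappa)/P+\sqrt\kappa\big).$$

Under the schedule of [1] with any fixed $v_0>\eta L/2$, the parallel cost is therefore $\tilde O(T/P+\sqrt T)$. We next show that no protocol does better.

**Theorem 3** (SGD under VAP, lower bound). *There is an absolute constant $c>0$ with the following property. Let $U_t$ be constant, $r\ge0$ and $d\ge T^{10}$. Fix any assignment with at most $2T/P$ steps per worker. Suppose a randomized protocol communicates at most $\exp(d^{1/10}/2)$ bits and, on every input, produces an execution satisfying (1) with probability at least $2/3$. Then its number of rounds is at least*
$$c\,\min\{P,\ \kappa,\ \sqrt{\kappa\ln d}\,\}-2.$$
*This remains true if the losses must be differentiable.*

The workers may compute anything about their own losses and send any messages. Applied to the last half of the steps, the theorem gives the same order for the decaying schedule of [1] whenever $r\ge1$.

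**Theorem 4** (SGD under VAP, optimal number of rounds). *Let $U_t$ be constant, $r\ge1/2$, $T$ sufficiently large and $d\ge T^{10}$. Among the assignments and protocols allowed in Theorem 3, the least number of rounds $R^*$ satisfies*
$$1+R^*=\Theta\big(1+\min\{P,\ \kappa,\ \sqrt{\kappa\log d}\,\}\big),$$
*with absolute constants.*

### 3.2 Comparison of VAP, SSP and Strong Consistency

Each term in Theorem 4 is attained by one protocol. Serial execution gives $P$, clocks give $\kappa$, and SVAP gives $\sqrt{\kappa\log d}$. With many workers, clocks are optimal only when $\log d$ is at least of order $\kappa$.

Theorem 3 also bounds parallel time. Consider an algorithm that accesses the losses through batches of polynomially many queries, each about one loss and answered with polynomially many bits. This is a protocol with $P=T$. For $r\le1/2$, and hence for strong consistency, it needs $\Omega(T)$ successive batches. For fixed $r>1/2$ it needs $\Omega(\sqrt T)$ batches. Every loss must also be consulted, so the cost $\tilde O(T/P+\sqrt T)$ of SVAP is optimal up to logarithms.

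The threshold has a simple source. Take $\eta_tf_t(x)=|x|$ on the line. A state $x>r$ is forced to move to $x-1$, whichever view is used. Its squared distance from the kink falls by $2x-1$, which can be as little as about $2r-1$. When $r\le1/2$, forced steps can therefore carry information forward with essentially no loss. When $r>1/2$, each forced step loses a fixed amount, which limits the length of a chain of dependencies.

## 4 SVAP on a Parameter Server

This section supplies the implementation facts used in Theorems 2 and 4.

**Communication Protocol:** In round $k$, a worker first refreshes the gradients that are due. By (5), the vector $z^k$ leaving its range equals $2^{-n}$ times the vector entering it, plus a vector that the worker knows. Here $n$ is its number of damped steps. The worker sends this affine map to the server. The server composes the $P$ maps by a prefix scan and returns each worker's entering vector.

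**Local Arithmetic:** A worker need not visit every step in every round. The vector $w_t^k-x_1$ is a prefix sum of increments: the entering vector minus $x_1$, followed by the damping terms and the vectors $-G_s^k$. All increments are zero for $k\le0$. Equation (3) maps the history of $w_t-x_1$ to that of $y_t-x_1$ by a linear filter that is the same for all $t$. Since $\nu'$ is a sum of $J$ geometric sequences, the filter's state consists of $O(J)$ vectors.

Store the increments in a balanced binary tree. Each node keeps the sum of its leaves, the filter state for that sum, and the round in which it was last visited. While the sum is unchanged, this data advances by a fixed scalar matrix per round, so precomputed powers of the matrix bring it up to date. Changing a leaf or querying a prefix visits $O(\log T)$ nodes.

In one round, only the entering vector, the refreshed steps and the damped steps change. The expected fraction of steps that are refreshed or damped is $O(J/N)$. Up to logarithms, the arithmetic cost is therefore $d$ times the bounds on prox calls in Theorem 2.

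**Finite Precision:** Fix the random draws. The protocol computes $O(KT)$ vectors, each an $O(N)$-Lipschitz function of earlier ones. Rounding errors are amplified by at most $N^{O(KT)}$, and all iterates lie within $N^{O(KT)}D$ of $x_1$. Hence $\operatorname{poly}(T,\ell)$ bits per coordinate keep the additional error in $z^K$ below $\xi$. The proof of Theorem 2 leaves room for this error.

## 5 Related Work and Discussion

Work on relaxed consistency mostly asks what convergence follows from a given guarantee. This includes SSP [3], VAP [1, 2] and elastic consistency [4]. Our results concern the cost of providing the guarantee. We know of no earlier matching bounds for VAP.

A second line of work preserves sequential semantics. Cyclades [5] exploits sparse conflicts between updates. SymSGD [6] combines blocks of steps through Jacobians and is accurate to first order. Parallel-in-time methods solve for a whole trajectory by Parareal [7], Picard [8] or Newton iterations [9]. Their analyses need regularity that subgradient steps lack. Even on our envelopes, the usual Picard bound is of order $hT$ rounds, which is no better than clocks. For linear time-invariant systems, square-root savings are known from accelerated waveform relaxation [10] and from polynomial approximation of monomials [11].

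SVAP borrows several ideas. Moreau smoothing is a standard way to save rounds in nonsmooth distributed optimization [17]. The extrapolation in (3) follows the primal-dual form of Nesterov's method [12, 13], and [20] accelerates a gradient field coupled to a monotone operator. Paying for variance with the slack in the smoothness inequality is the idea of Katyusha [14]. Estimator (4) is a single-term multilevel estimator [15]. Here the history of step $t$ is independent of its own level and phase, so one draw can be reused in every round without bias. The weights $\nu_n$ are chosen to absorb the resulting variance at all time scales.

Arjevani and Shamir [17] prove multi-round lower bounds for distributed optimization under structural assumptions on the algorithm. Theorem 3 concerns a different task and makes no such assumption. It rests on pointer chasing [18, 19].

The results have limits. They concern convex losses in a prescribed order, and the lower bound needs high dimension. Random data, or freedom to reorder the steps, may allow fewer rounds. The work bound counts prox calls, which for some losses cost more than gradients. SVAP stores $\tilde O(Td)$ numbers, its constants are large, and we have not tested it experimentally.

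## Appendix

For a sequence of vectors write $\|a\|_\rho^2=\sum_{k=1}^K\rho^k\|a^k\|^2$. We view step $t$ as a map from the sequence $(z_t^k)_k$ to the sequence $(z_{t+1}^k)_k$, and show that it barely increases the error in this norm. The variance of a random vector $Z$ means $\mathbb E\|Z-\mathbb EZ\|^2$.

### Proof of Lemma 1

We need two auxiliary lemmas.

**Lemma A.1.** *Fix vectors $(a^k)_{k\in\mathbb Z}$, and let $G^k$ be (4) with $a^i$ in place of $\nabla\varphi_t(y_t^i)$. Over the level and phase,*
$$\mathbb EG^k=a^k,\qquad\operatorname{Var}G^k\le\tfrac12\sum_{n\ge1}\nu_n'\|a^k-a^{k-n}\|^2.$$
*Moreover, $\sum_n\nu_n(\rho^n-1)\le73A\varepsilon\le\omega$.*

*Proof.* Given the phase, the mean telescopes to $a^{[k]_0}=a^k$. The conditional variance is at most the second moment of the second term of (4).

The lag $k-[k]_j$ is uniform on $\{0,\dots,2^j-1\}$, so
$$V_j:=\mathbb E\|a^k-a^{[k]_j}\|^2=2^{-j}\sum_{n=1}^{2^j-1}\|a^k-a^{k-n}\|^2,\qquad V_0=0.$$
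Therefore
$$\operatorname{Var}G^k\le\sum_{j=0}^{J-1}\frac N{2^j}\,\mathbb E\|a^{[k]_j}-a^{[k]_{j+1}}\|^2\le\sum_{j=0}^{J-1}\frac{2N}{2^j}(V_j+V_{j+1})\le6N\sum_{j=1}^J2^{-j}V_j.$$
Since $(1-2^{-j})^{n-1}\ge1/3$ for $n\le2^j$, the variance bound follows.

For $q=2^{-j}$ with $1\le j\le J$ we have $\varepsilon\le q/2$, and so
$$q^2\sum_{n\ge1}(1-q)^{n-1}(\rho^n-1)=\frac{q\varepsilon}{q-(1-q)\varepsilon}\le2\varepsilon.$$
Hence $\sum_n\nu_n(\rho^n-1)\le A\varepsilon+72NJ\varepsilon=73A\varepsilon$. ∎

**Lemma A.2.** *Let $X_t=\|z_t-x_t\|_\rho^2$, where $x_t$ is regarded as a constant sequence. Let $\mathcal F_t$ be generated by the draws of the steps $s<t$. Then*
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+4h\varepsilon/A)\,X_t+75AhD^2.$$

*Proof.* The whole sequence $z_t$ is $\mathcal F_t$-measurable. Given also $\zeta_t$, the sequences $w_t$ and $y_t$ are fixed, so Lemma A.1 applies. We drop the subscript $t$ from these three sequences.

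*The gradient step.* Condition on $\mathcal F_t$ and $\zeta_t$. Put
$$\psi(x)=\varphi_t(x)-\varphi_t(x_t)-\langle\nabla\varphi_t(x_t),x-x_t\rangle,$$
and write $\psi^k=\psi(y^k)$, $a^k=\nabla\psi(y^k)$ and $b^k=w^k-w^{k-1}$. The function $\psi$ is convex and $h$-smooth, with minimum 0 at $x_t$. By [12, Theorem 2.1.5],
$$2\langle\nabla\psi(x),x-x'\rangle\ge2\psi(x)-2\psi(x')+h^{-1}\|\nabla\psi(x)-\nabla\psi(x')\|^2.\tag{6}$$
Also $\|a^k\|^2\le2h\psi^k$, and $\psi^k=\psi^0\le hD^2/2$ for $k\le0$.

By (5) and unbiasedness,
$$\mathbb E\|z_{t+1}^k-x_{t+1}\|^2=\|w^k-x_t\|^2-Q^k,\qquad Q^k:=2\langle a^k,w^k-x_t\rangle-\|a^k\|^2-\operatorname{Var}G_t^k.$$
Equation (3) gives
$$w^k-x_t=(y^k-x_t)+\sum_n\nu_n(y^k-y^{k-n})+b^k-\rho^{-1}b^{k-1}.$$
Apply (6) with $x=y^k$, first for $x'=x_t$ and then for each $x'=y^{k-n}$. The first application, combined with $-\|a^k\|^2$, contributes
$$2\psi^k+(h^{-1}-1)\|a^k\|^2\ge2\omega\psi^k.$$
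Since $h^{-1}>1/2$, the terms $h^{-1}\nu'_n\|a^k-a^{k-n}\|^2$ cover the variance by Lemma A.1. Thus
$$Q^k\ge2\omega\psi^k+2\sum_n\nu_n(\psi^k-\psi^{k-n})+\frac Ah\|a^k-a^{k-1}\|^2+2\langle a^k,b^k-\rho^{-1}b^{k-1}\rangle.\tag{7}$$

Multiply by $\rho^k$ and sum over $1\le k\le K$. For every $n\ge1$, nonnegativity of $\psi$ gives
$$\sum_{k=1}^K\rho^k(\psi^k-\psi^{k-n})\ge\rho^K\psi^K-(\rho^n-1)\Big(\sum_{k=1}^{K-1}\rho^k\psi^k+\frac\rho\varepsilon\psi^0\Big).$$
By the last claim of Lemma A.1 and $\sum_n\nu_n\ge A$, the first two terms of (7) contribute at least
$$2A\rho^K\psi^K-146\rho A\psi^0\ge\frac Ah\rho^K\|a^K\|^2-74AhD^2.$$
Since $b^0=0$, the last term of (7) contributes
$$2\sum_{k=1}^{K-1}\rho^k\langle a^k-a^{k+1},b^k\rangle+2\rho^K\langle a^K,b^K\rangle.$$
By Young's inequality this is at least
$$-\frac Ah\Big(\sum_{k=1}^{K-1}\rho^k\|a^{k+1}-a^k\|^2+\rho^K\|a^K\|^2\Big)-\frac hA\|b\|_\rho^2.$$
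The third term of (7) covers the sum in parentheses, and the terms in $\|a^K\|^2$ cancel. We obtain
$$\mathbb E[X_{t+1}\mid\mathcal F_t,\zeta_t]\le\|w-x_t\|_\rho^2+\frac hA\|b\|_\rho^2+74AhD^2.\tag{8}$$

*The damping step.* Let $\Delta^k=z^k-z^{k-1}$, so that $\Delta^0=0$. If $\zeta_t=0$, then $w=z$ and $b=\Delta$. If $\zeta_t=1$, then $b^k=(\Delta^k+\Delta^{k-1})/2$ and
$$\|w^k-x_t\|^2=\tfrac12\|z^k-x_t\|^2+\tfrac12\|z^{k-1}-x_t\|^2-\tfrac14\|\Delta^k\|^2,$$
which gives $\|w-x_t\|_\rho^2\le(1+\varepsilon/2)X_t+D^2-\frac14\|\Delta\|_\rho^2$. In both cases $\|b\|_\rho^2\le2\|\Delta\|_\rho^2$.

Now average (8) over $\zeta_t$, which equals 1 with probability $8h/A$. The terms in $\|\Delta\|_\rho^2$ cancel. Since $8hD^2/A\le AhD^2$, the lemma follows. ∎

We can now prove Lemma 1. Choose the least $J\ge3$ with $A\ge\sqrt{\omega hT/\ell_0}$. Consecutive values of $J2^J$ differ by a factor less than 3, and $\omega h\le1$. So
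$$A\le\max\{24,\,3\sqrt{\omega hT/\ell_0}\}\le24T,\qquad J=O(\log T).$$
Take $K=\lceil8hT/A+2\ell_0/\varepsilon\rceil$. Since $hT/A\le A\ell_0/\omega$, we have $K=O(A\ell_0/\omega)$, which gives the stated bound.

By Lemma A.2 and $X_1=0$,
$$Y_t=(1+4h\varepsilon/A)^{-(t-1)}X_t+75AhD^2(T+1-t),\qquad1\le t\le T+1,$$
is a nonnegative supermartingale with $Y_1=75AhTD^2\le3600T^2D^2$. Suppose $\|z_t^K-x_t\|>\xi$. Using $\rho\ge e^{\varepsilon/2}$, we get
$$Y_t>\xi^2\exp(K\varepsilon/2-4hT\varepsilon/A)\ge\xi^2e^{\ell_0}.$$
By the maximal inequality for nonnegative supermartingales, this happens for some $t$ with probability at most $\delta$.

Each step evaluates one gradient at $x_1$. In any given round, it evaluates a new one with probability
$$\sum_{j<J}\frac{2^j}N\,2^{-j}+\frac1{N^2}\le\frac{J+1}N.\tag{9}$$
Its expected number of evaluations is at most $1+K(J+1)/N=O(J^2\ell_0/\omega)$. ∎

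### Proof of Theorem 2

Here $h=4/(2r+1)<2$. Since $\omega\ge(2-h)/2$, we have
$$hT/\omega\le4\kappa,\qquad1/\omega\le1+2\kappa/T.$$
By (2), we may take $D=\sqrt d\,TU_{\max}$. Take $\xi=U_{\min}/(16\kappa)$. Then $1\le D/\xi\le16\sqrt d\,T^4$, so $\ell_0=O(\ell)$. Lemma 1 and Section 4 give the bounds on rounds, messages and total calls.

By (2), $g_t\in\eta_t\partial f_t(\breve x_t)$ and $\|\breve x_t-z_t^K\|_\infty\le\lambda U_t$. On the event of Lemma 1,
$$\|\hat x_t-x_t\|\le\sum_{s<t}\|\nabla\varphi_s(z_s^K)-\nabla\varphi_s(x_s)\|\le2(T-1)\xi.$$
Therefore
$$\|\breve x_t-\hat x_t\|_\infty\le\lambda U_t+2T\xi\le\Big(\lambda+\frac{2r-1}8\Big)U_t.$$
Since $r-\lambda=(2r-1)/4$, condition (1) holds, and it would still hold with $2\xi$ in place of $\xi$.

Within one round, the events in (9) are independent across steps. By a Chernoff bound and a union bound, with probability at least $1-\delta$ every worker makes
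$$O\big(TJ/(PN)+\log(PK/\delta)\big)$$
calls in every round. Sum over the $K$ rounds and add the initial and final calls. Since $1\le\kappa\le T^2$ gives $K=\tilde O(\sqrt\kappa)$, the last claim follows. ∎

### Proof of Theorem 3

Apart from the notation of Section 2, symbols in this proof are local. We use the following result.

**Pointer chasing** [19, Corollary 1.3]. *Alice holds $\pi_A:[n]\to[n]$ and Bob holds $\pi_B:[n]\to[n]$. Put $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. Let $p_0=1$ and $p_j=\pi_j(p_{j-1})$. Consider a randomized protocol with at most $m-1$ alternating messages, starting with Alice. If it computes $p_m\bmod2$ with error at most $1/3$, then it communicates $\Omega(n/m)$ bits.*

We construct losses under which a triangular pulse travels through blocks of coordinates of slowly decreasing size. The signs in the pulse encode the pointers, and every admissible view produces the same update.

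**Parameters.** Scale so that $U_t=1$, and absorb $\eta_t$ into $f_t$. Increasing $r$ only weakens (1), and the minimum in the theorem equals $P$ whenever $\kappa\ge T^2$. We may therefore assume $\kappa\le T^2$. Put $\gamma=2r-1=T/\kappa$.

For a sufficiently small absolute constant $c_1\le1/4000$, let
$$m=\big\lfloor c_1\min\{P,\kappa,\sqrt{\kappa\ln d}\}\big\rfloor.$$
We prove the theorem with $c=c_1/2$, so we may assume $m\ge1$. Define
$$M=\Big\lfloor\frac T{64m}\Big\rfloor\ge\frac T{128m},\qquad\beta=\frac{12\gamma}{M^2},\qquad\mu=\frac\gamma{12M},\qquad n=\big\lfloor\exp(d^{1/10})\big\rfloor.$$
Since $m\le c_1\kappa$, we have $M\ge24\gamma$. It follows that
$$r\le M,\qquad2\beta M\le1,\qquad\frac{5m}{T^2}\le\mu<1,\qquad2\beta M(m+1)\le\frac{6144m^2}\kappa\le\frac{\ln d}4.\tag{10}$$

**Dividing the workers.** Take $2m$ disjoint intervals of consecutive steps, each of length $I=\lfloor T/(2m)\rfloor\ge T/(4m)$. Every worker owns at most $2T/P\le I/4$ steps. Assign each worker to Alice or Bob by an independent fair coin.

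Alice's number of steps in an interval has mean $I/2$ and variance at most $I^2/16$. By Chebyshev's inequality, both players own at least $I/8\ge2M$ steps of the interval with probability at least $5/9$. Fix an assignment for which this holds in at least $m$ intervals.

For $j=1,\dots,m$, select $2M$ steps of the $j$-th such interval, owned by Alice if $j$ is odd and by Bob if $j$ is even. Call the selected steps *active*, and number them $i=0,\dots,2Mm-1$ in order. All other losses are zero. Define the *stage* of an integer $i$ to be $\lfloor i/(2M)\rfloor+1$.

**Blocks and labels.** For $-2M\le b<2Mm$ put
$$W_b=\sqrt d\;e^{\beta(2Mm-b)}.$$
By (10), $\sqrt d\le W_b\le d^{3/4}$. Choose disjoint sets $B_b$ of $\lceil2W_b\rceil$ coordinates. There are at most $T/16$ of these blocks, so they fit in dimension $d$.

A *label* of stage $j$ is an element of $[n]^j$. The only label of stage 0 is empty. For each block $b$ and each label $\alpha$ of its stage, choose $s_{b,\alpha}\in\{\pm1\}^{B_b}$ so that
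$$(1-\mu)W_b\le\operatorname{Hamming}(s_{b,\alpha},s_{b,\alpha'})\le(1+\mu)W_b\qquad(\alpha\ne\alpha').\tag{11}$$
Independent uniform signs achieve this with positive probability. Indeed, the mean distance is within $1/2\le\mu W_b/2$ of $W_b$. By Hoeffding's inequality, (10) and $d\ge T^{10}$, one pair fails with probability at most
$$2\exp(-\mu^2W_b/6)\le2\exp(-4md^{1/10}).$$
There are at most $(T/16)\exp(2md^{1/10})$ pairs, so the union bound is below 1. Fix such signs publicly.

For a label $\alpha$ of stage $j-1$, let $\alpha^+$ be obtained by appending $\pi_j$ of its last entry, or $\pi_1(1)$ if $\alpha$ is empty. The map $\alpha\mapsto\alpha^+$ is injective. The *true* labels $\alpha_j=(p_1,\dots,p_j)$ satisfy $\alpha_{j-1}^+=\alpha_j$.

**The losses.** For integers $a$, let $\tau(a)=\max\{0,M-|a-M|\}$ and $\theta_a=\tau(a)-\tau(a+1)$. Thus $\theta_a=-1$ for $0\le a<M$, $\theta_a=1$ for $M\le a<2M$, and $\theta_a=0$ otherwise.

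Let active step $i$ have stage $j$. The blocks $i-a$ with $0\le a<2M$ have stage $j-1$ or $j$. For each label $\alpha$ of stage $j-1$, define $q_{i,\alpha}\in\{0,\pm1\}^d$ on these blocks by
$$q_{i,\alpha}\big|_{B_{i-a}}=\begin{cases}\theta_a\,s_{i-a,\alpha}&\text{if }i-a\text{ has stage }j-1,\\ \theta_a\,s_{i-a,\alpha^+}&\text{if }i-a\text{ has stage }j,\end{cases}$$
and let it be zero elsewhere. The loss of step $i$ is
$$x\mapsto\max_\alpha\,\langle q_{i,\alpha},x\rangle.$$
It is convex, its subgradients have max-norm at most 1, and it depends only on its owner's map $\pi_j$. The initial state equals $\tau(-b)s_{b,\alpha_0}$ on each block with $b<0$ and is zero elsewhere. It does not depend on the inputs.

**Lemma A.3.** *In every execution satisfying (1), an active step $i$ of stage $j$ uses the subgradient $q_{i,\alpha_{j-1}}$.*

*Proof.* We show by induction that, just before active step $i$, the true state on each block $B_b$ is $\tau(i-b)$ times the sign vector of that block's true label. This holds for $i=0$.

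Assume it holds for $i$. Let $\breve x$ be within $r$ of the state in max-norm, let $\alpha=\alpha_{j-1}$, and let $\alpha'\ne\alpha$. Let $H_a$ count the coordinates of $B_{i-a}$ on which $q_{i,\alpha}$ and $q_{i,\alpha'}$ differ. By (11) and injectivity, $H_a$ lies between $(1-\mu)W_ie^{\beta a}$ and $(1+\mu)W_ie^{\beta a}$. Each such coordinate contributes at least $2(\theta_a\tau(a)-r)$ to $\langle q_{i,\alpha}-q_{i,\alpha'},\breve x\rangle$.

By (10), $e^{\beta a}\le e$ and $|\theta_a\tau(a)-r|\le2M$. Writing $r=\frac12+\frac\gamma2$, we get
$$\frac{\langle q_{i,\alpha}-q_{i,\alpha'},\breve x\rangle}{2W_i}\ge\sum_{a=0}^{2M-1}e^{\beta a}\big(\theta_a\tau(a)-\tfrac12\big)-e\gamma M-4e\mu M^2.$$
Pairing $a$ with $2M-1-a$ turns the sum into
$$\sum_{a=0}^{M-1}\big(a+\tfrac12\big)\big(e^{\beta(2M-1-a)}-e^{\beta a}\big)\ge\beta\sum_{a=0}^{M-1}\big(a+\tfrac12\big)(2M-1-2a)=\beta\,\frac{2M^3+M}6\ge4\gamma M.$$
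Therefore
$$\langle q_{i,\alpha}-q_{i,\alpha'},\breve x\rangle\ge2W_i\Big(4-\frac{4e}3\Big)\gamma M>0.$$

So $\alpha$ is the unique maximizer at $\breve x$, and the only subgradient there is $q_{i,\alpha}$. Subtracting it changes the amplitude on $B_{i-a}$ from $\tau(a)$ to $\tau(a+1)$. This completes the induction. ∎

The margin in Lemma A.3 is strictly positive. Convolving each loss with a smooth probability density of sufficiently small support therefore leaves the gradients at admissible views unchanged. It also preserves convexity and the gradient bound. This gives differentiable losses.

**The reduction.** Suppose the protocol uses $R$ rounds. Alice and Bob simulate their own workers, and both simulate the server using shared randomness. Each round takes two messages.

The owner of the last active step reads its output. When the execution satisfies (1), this output is $q_{2Mm-1,\alpha_{m-1}}$ by Lemma A.3. Distinct labels give distinct vectors, so that player learns $\alpha_{m-1}$, computes $p_m$ and announces its parity.

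This solves pointer chasing with at most $2R+2$ messages and $O(\exp(d^{1/10}/2))$ bits. Since $d^{1/10}\ge T\ge m/c_1$, the number of bits is below the bound $\Omega(n/m)$ once $c_1$ is small enough. Hence $2R+2\ge m$, which proves the theorem. ∎

### Proof of Theorem 4

The lower bound is Theorem 3. For the upper bound, the serial and clock-based protocols use $P$ and $O(1+\kappa)$ rounds. Both leave half of the value bound unused, so $O(\log T)$ bits per coordinate suffice.

If $\kappa\le\ln d$, the minimum equals $\min\{P,\kappa\}$. If $\kappa>\ln d$ and $\kappa\ln d\ge T^2$, it equals $P$. The baselines attain the bound in both cases.

In the remaining case, $\ln d<\kappa$ and $\kappa\ln d<T^2$. Take $\delta=1/3$ in Theorem 2, so that $\ell=O(\ln d)$. Both $\ln d$ and $(\kappa/T)\ln d$ are at most $\sqrt{\kappa\ln d}$, so SVAP uses $O(\sqrt{\kappa\log d})$ rounds. By Section 4 it communicates $\operatorname{poly}(d)$ bits. The better of SVAP and the serial protocol attains the bound. ∎
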